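# THE OUT-OF-ROUNDNESS PROBLEM WITH CENTER IN THE CONVEX HULL: AN APPROXIMATION SCHEME IN ARBITRARY DIMENSION AND ITS OPTIMALITY UNDER GAP-ETH

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the thinnest spherical shell that contains $m$ given points of $\mathbb R^n$ and is centered in their convex hull, where $n$ is part of the input. One linear program solves this problem within the sharp factor $(\sqrt6+\sqrt2)/2$. We give a deterministic algorithm that attains the factor $1+\varepsilon$ in time $m^{O(1/\varepsilon)}$ times a polynomial in the input length. Under the Gap Exponential Time Hypothesis the exponent is optimal up to a constant factor, even for sets on which the convex hull constraint is redundant. In contrast, it follows from a theorem of Brieden that the problem without this constraint has no polynomial-time constant-factor approximation unless P = NP.

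## 1 Introduction

Let $P$ be a set of $m\ge2$ points of $\mathbb R^n$ and let $K$ be its convex hull. Our subject is the *out-of-roundness problem* in the form given by Dai, Shi and Yamamoto [10]:

$$
(1.1)\qquad\left|\begin{array}{ll}\min & R-r\\ \text{s.t.} & r\le\|x-p\|\le R,\quad p\in P,\\ & x\in K.\end{array}\right.
$$

It has $m$ reverse convex constraints $\|x-p\|\ge r$. Put

$$
R(x)=\max_{p\in P}\|x-p\|,\qquad r(x)=\min_{p\in P}\|x-p\|,\qquad w(x)=R(x)-r(x).
$$

The optimal value of (1.1) is $w^*=\min_{x\in K}w(x)$. When running times are discussed, $P$ is rational and $L$ is its encoding length.

In [10] the constraint $x\in K$ is removed at the outset. This gives the *free problem*

$$
(1.2)\qquad \inf\{\,w(x)\mid x\in\mathbb R^n\,\},
$$

which is treated there under the following assumption.

**(A)** Problem (1.2) has an optimal center, and all its optimal centers lie in $K$.

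The conical algorithm of [10] applies in every dimension, but no bound on its work is given. We ask what the discarded constraint is worth. *Does $x\in K$ make the problem approximable in arbitrary dimension, and at exactly what cost?*

Approximation schemes for (1.2) were developed by Agarwal, Aronov, Har-Peled and Sharir [1], Chan [9], and Agarwal, Har-Peled and Varadarajan [2]. Their time bounds are exponential in $n$. Devillers and Ramos [11] solve the problem quickly for almost round planar sets. For large $n$, Woodruff and Yasuda [16] give a streaming algorithm whose approximation factor is polynomial in $n$ and $\log m$. We know of no earlier approximation scheme that is polynomial in $n$, either for (1.1) or for (1.2) under (A).

We show that (1.1), and therefore (1.2) under (A), can be solved within the factor $1+\varepsilon$ in time $m^{O(1/\varepsilon)}\mathrm{poly}(L)$ (Theorem 3.3). Under the Gap Exponential Time Hypothesis (Gap-ETH), the exponent cannot be lowered to $o(1/\varepsilon)$, even when (A) holds (Theorem 4.4).

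Our starting point combines two known ideas. One is to minimize $R^2-r^2$ by linear programming near a guessed center, as in [1]. The other is to draw the guesses from Maurey's lemma [15], as Barman [4] does for bilinear programs. Their direct combination gives the exponent $1/\varepsilon^2$, the worst case being a small inner radius. The main new step is to show that optimality of a small inner radius constrains the shape of $K$ so strongly that far fewer guesses suffice.

Section 2 introduces the linear programs and the operation that refines a guess. Section 3 states the algorithm and proves it correct. Section 4 contains the lower bounds.

## 2 Bounding and refining operations

### 2.1 A single linear program

The function

$$
A(x)=R(x)^2-r(x)^2=\max_{p,p'\in P}\{\|p\|^2-\|p'\|^2-2(p-p')^\top x\}
$$

is convex and piecewise linear. Writing $x$ as a convex combination of $P$, we see that

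$$
(2.1)\qquad \min\{\,A(x)\mid x\in K\,\}
$$

is a linear program. It is the familiar minimum-area substitute for the width, restricted to $K$.

**Theorem 2.1** *Every optimal solution $\hat x$ of (2.1) satisfies $w(\hat x)\le\frac{\sqrt6+\sqrt2}{2}\,w^*$. The constant cannot be reduced for any $n\ge2$.*

*Proof.* Let $\hat A=A(\hat x)$ and $\hat r=r(\hat x)$. We may assume $\hat A>0$. For a convex combination $x=\sum\lambda_pp$ we have

$$
\sum\lambda_p\|p-\hat x\|^2=\sum\lambda_p\|p-x\|^2+\|x-\hat x\|^2,
$$

so $r(x)^2+\|x-\hat x\|^2\le\hat r^2+\hat A$. The number $d=\max\{r(x)-\hat r,0\}$ is at most $\|x-\hat x\|$. If $d>0$, then $r(x)^2\ge\hat r^2+d^2$. Hence $2d^2\le\hat A$ in all cases.

The function $\varphi(t)=t+\sqrt{t^2+\hat A}$ is increasing and log-concave for $t\ge0$. Moreover $w(\hat x)=\hat A/\varphi(\hat r)$, and $A(x)\ge\hat A$ gives $w(x)\ge\hat A/\varphi(r(x))$. Therefore

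$$
\frac{w(\hat x)}{w(x)}\le\frac{\varphi(\hat r+d)}{\varphi(\hat r)}\le\frac{\varphi(d)}{\varphi(0)}\le\frac{1+\sqrt3}{\sqrt2}=\frac{\sqrt6+\sqrt2}2 .
$$

For sharpness take $P=\{(0,0),(0,\pm\sqrt2),(1,\pm1)\}$. Then $R(x)^2\ge2+\|x\|^2$ and $r(x)\le\|x\|$, so $A(x)\ge2=A(0)$. Thus the origin solves (2.1), while $w(0,0)/w(1,0)=\sqrt2/(\sqrt3-1)=(\sqrt6+\sqrt2)/2$. □

### 2.2 Linearization at a guessed center

Until the end of Section 3 we scale $P$ by a power of two so that its diameter lies in $[1/2,1]$. Then

$$
(2.2)\qquad 1/4\le R(x)\le1\quad\text{for all }x\in K.
$$

We fix an optimal center $x^*$ of (1.1) and write $r^*=r(x^*)$.

**Lemma 2.2** *Let $0\le\eta\le1/16$. If $A(x)\le A(x^*)$ and $r(x)\ge r^*-\eta$, then $w(x)\le(1+16\eta)w^*$.*

*Proof.* The function $\varphi(t)=t+\sqrt{t^2+A(x^*)}$ is increasing and 2-Lipschitz for $t\ge0$, and $\varphi(r^*)\ge1/4$ by (2.2). Hence $\varphi(r(x))\ge(1-8\eta)\varphi(r^*)$, and

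$$
w(x)\le\frac{A(x^*)}{\varphi(r(x))}\le\frac{w^*}{1-8\eta}\le(1+16\eta)w^*.\qquad\square
$$

For $q\in\mathbb R^n$ and $\tau>0$ consider

$$
(2.3)\qquad\left|\begin{array}{ll}\min & A(x)\\ \text{s.t.} & \|x-p\|^2-\|x-q\|^2\ge\tau^2,\quad p\in P,\\ & x\in K.\end{array}\right.
$$

The quadratic terms cancel, so (2.3) is a linear program. Its feasible points satisfy $r(x)\ge\tau$. The point $x^*$ is feasible for some $\tau=r^*-O(\varepsilon)$ as soon as $\|x^*-q\|^2=O(\varepsilon r^*)$. Our task is thus to list a small set containing such a $q$.

For a finite set $Z$, let $\mathrm{Av}_\ell(Z)$ be the set of averages of $\ell$ elements of $Z$, with repetition allowed.

**Lemma 2.3** (Maurey [15]) *If $Y$ is a random vector with values in $Z$, then some $q\in\mathrm{Av}_\ell(Z)$ satisfies*

$$
\|q-\mathbb EY\|^2\le\mathbb E\|Y-\mathbb EY\|^2/\ell\le\mathbb E\|Y\|^2/\ell .
$$

*Proof.* The middle term is the mean square error of the average of $\ell$ independent copies of $Y$. □

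With $Z=P$ the lemma calls for $\ell$ of order $1/(\varepsilon r^*)$, and $r^*$ may be of order $\varepsilon$. The next subsection supplies the tool that removes the factor $1/r^*$.

### 2.3 Halving the error of a guess

Assume in this subsection that $0\in P$ and $\|x^*\|\le\rho$. Since $w$ is 2-Lipschitz and $w(0)=R(0)$, we have $w^*\ge R(0)-2\rho$. Consequently

$$
(2.4)\qquad r(x)\le R(x)-R(0)+2\rho\quad\text{for all }x\in K.
$$

Thus every point of $K$ with a small outer radius is close to a point of $P$. We shall move a given point into this region by a homothety chosen from a short list.

Let $z(y)$ be the point of $K$ nearest to $-y$. The map $z$ is nonexpansive and $z(0)=0$.

**Lemma 2.4** *For $x\in K$, the point $u=(x+z(x))/2$ satisfies $R(u)\le R(0)+2\|x\|^2$.*

*Proof.* Write $z=z(x)$ and let $p\in P$. The nearest point satisfies $(-x-z)^\top(p-z)\le0$, that is, $u^\top p\ge u^\top z$. Also $\|u-z\|=\|x-z\|/2\le\|x\|$. Hence

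$$
\|p-u\|^2\le R(0)^2-2u^\top z+\|u\|^2\le R(0)^2+\|u-z\|^2\le R(0)^2+\|x\|^2 .
$$

Take square roots and use $R(0)\ge1/4$. □

Let $y\in\mathbb R^n$, $0<s\le1/32$ and $\alpha=s/64$. For a sequence $p_1,\dots,p_t$ in $P$ with $0\le t\le1024$, define

$$
\Phi_0(x)=\frac{x+z(y)}2,\qquad \Phi_i(x)=(1-\alpha)\Phi_{i-1}(x)+\alpha p_i\quad(i=1,\dots,t).
$$

The map $\Phi_t$ sends $K$ into $K$. It is a homothety of ratio $(1-\alpha)^t/2\ge(1-16s)/2\ge1/4$.

Let $S(y,s)$ consist of $y$ and of all points $\Phi_t^{-1}(p)$, taken over all such sequences and all $p\in P$. This definition does not involve $x^*$ or $\rho$, and

$$
(2.5)\qquad |S(y,s)|\le m^{1026}.
$$

**Lemma 2.5** *Suppose that (2.4) holds, that $x\in K$ and $\|x-y\|\le s$, and that $32(\rho+\|x\|^2)\le s\le1/32$. Then $S(y,s)$ contains a point within distance $s/2$ of $x$.*

*Proof.* Let $u=(x+z(x))/2$ and $u_0=\Phi_0(x)$. Then $\|u_0-u\|\le s/2$.

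As long as $R(u_i)>R(u)+s/16$, choose $p_{i+1}\in P$ farthest from $u_i$, and put $g=p_{i+1}-u_i$ and $u_{i+1}=u_i+\alpha g\in K$. By (2.2), $\|g\|\le1$ and

$$
g^\top(u-u_i)=\|g\|^2-g^\top(p_{i+1}-u)\ge R(u_i)\bigl(R(u_i)-R(u)\bigr)\ge\alpha .
$$

Hence $\|u_{i+1}-u\|^2\le\|u_i-u\|^2-\alpha^2$. The process therefore stops after $t\le(s/2)^2/\alpha^2=1024$ steps, at the point $u_t=\Phi_t(x)$.

By the stopping rule, (2.4) and Lemma 2.4,

$$
r(u_t)\le s/16+2\|x\|^2+2\rho\le s/8 .
$$

If $p\in P$ is nearest to $u_t$, then $\|x-\Phi_t^{-1}(p)\|\le4\|u_t-p\|\le s/2$. □

## 3 Algorithm

Let $0<\varepsilon\le1$, $C_0=10^6$ and $k=\lceil16(C_0+1)/\varepsilon\rceil$. We split averages of points of $P$ into increments of decreasing length and apply Maurey's lemma to each level separately. Sampling by levels is known from entropy estimates for convex hulls [8]. Here the levels are produced by Lemma 2.5.

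Fix $a\in P$ and $j\in\{1,\dots,k\}$, and take $a$ as the origin. Put $\rho=1/j$ and $I=\lfloor\log_2j\rfloor$. For $v\in\mathrm{Av}_j(P)$, let $\sigma(v)$ be the least element of $\{\rho,2\rho,\dots,1\}$ that is at least $\|v\|$, and put

$$
\beta(v)=32\bigl(\rho+\sigma(v)^2\bigr),\qquad s_i(v)=2^{-i}\sigma(v).
$$

Omitting the argument $v$, set $y_0=0$ and, for $i=0,\dots,I-1$,

$$
(3.1)\qquad y_{i+1}=\begin{cases}\text{a point of }S(y_i,s_i)\text{ nearest to }v&\text{if }s_i\ge\beta,\\ y_i&\text{otherwise.}\end{cases}
$$

In the first case $32\sigma^2\le\sigma$, so $s_i\le1/32$ and $S(y_i,s_i)$ is defined.

Put $d_i(v)=y_{i+1}-y_i$ and $e(v)=v-y_I$, so that $v=e(v)+\sum_{i<I}d_i(v)$. Let $D_i$ and $Z$ be the sets of values of $d_i$ and $e$ on $\mathrm{Av}_j(P)$. Define the Minkowski sum

$$
(3.2)\qquad Q(a,j)=\mathrm{Av}_{\lceil k/j\rceil}(Z)+\sum_{i=0}^{I-1}\mathrm{Av}_{\lceil k/2^i\rceil}(D_i),
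$$

and translate it back to the original coordinates.

**Algorithm**

```
begin
  Solve (2.1);  best := its optimal solution;
  if m < k then Q := Av_{k²}(P)
  else Q := the union of Q(a,j) over a ∈ P and j = 1,...,k;
  for each q ∈ Q and each τ ∈ {1/k, 2/k, ..., 1} do
    if (2.3) is feasible then
      begin
        x := an optimal solution of (2.3);
        if w(x) < w(best) then best := x
      end;
  output best
end.
```

### 3.1 Proof of the approximation guarantee

**Lemma 3.1** *The set $Q$ has $m^{O(k)}$ elements and can be computed in time $m^{O(k)}\mathrm{poly}(L)$.*

*Proof.* If $m<k$, we list $Q$ by the multiplicities of the points of $P$. There are at most $(k^2+1)^m\le k^{3m}\le m^{6k}$ choices, since $m\log k\le2k\log m$ for $2\le m<k$.

Let $m\ge k$. The number $\sigma$ takes at most $j\le m$ values. Once it is fixed, (2.5) leaves at most $m^{1026}$ choices at each step of (3.1). Hence $|D_i|\le m^{1027(i+1)}$, and clearly $|Z|\le m^j$. Since $\lceil k/j\rceil\le2k/j$ and $\lceil k/2^i\rceil\le2k/2^i$,

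$$
\log_m|Q(a,j)|\le2k+2054\,k\sum_{i\ge0}(i+1)2^{-i}=O(k).
$$

The point $z(y)$ is found exactly in polynomial time by convex quadratic programming [13]. It is the orthogonal projection of $-y$ onto the affine hull of some points of $P$, and the coefficients of such a projection have length $\mathrm{poly}(L)$. Thus each step of (3.1) multiplies a common denominator by an integer of length $\mathrm{poly}(L,\log k)$. Also $\|y_i-v\|\le1$ throughout, because $y\in S(y,s)$. All numbers therefore have length $\mathrm{poly}(L,k)$. □

**Lemma 3.2** *If $r^*\ge1/k$, then some $q\in Q$ satisfies $\|x^*-q\|^2\le C_0r^*/k$.*

*Proof.* Let $X$ be a random point of $P$ with $\mathbb EX=x^*$. Then $\|X-x^*\|\le1$. If $m<k$, Lemma 2.3 gives $\|x^*-q\|^2\le1/k^2\le r^*/k$.

Let $m\ge k$. Take as origin a point $a\in P$ nearest to $x^*$, and let $j=\lfloor1/r^*\rfloor$. Then $1\le j\le k$ and $\|x^*\|=r^*\le\rho\le2r^*$, so (2.4) holds.

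We claim that for every $v\in\mathrm{Av}_j(P)$,

$$
\|v-y_i\|\le\max\{s_i,\beta\}\qquad(i=0,\dots,I).
$$

This is clear for $i=0$. If $s_i\ge\beta$, Lemma 2.5 gives $\|v-y_{i+1}\|\le s_{i+1}$. Otherwise $\|v-y_{i+1}\|=\|v-y_i\|\le\beta$. This proves the claim.

In the first case $\|d_i\|\le s_i+s_{i+1}$, and in the second $d_i=0$. Since $s_I\le2\rho\le\beta$, we obtain

$$
(3.3)\qquad \|d_i(v)\|\le2^{1-i}\sigma(v),\qquad \|e(v)\|\le\beta(v).
$$

Let $V$ be the average of $j$ independent copies $X_1,\dots,X_j$ of $X$. In the expansion of $\mathbb E\|\sum_l(X_l-x^*)\|^4$, a term vanishes if some index occurs in it exactly once. At most $3j^2$ terms remain, each at most 1. Hence $\mathbb E\|V-x^*\|^4\le3\rho^2$.

As $\sigma(V)\le\|V-x^*\|+2\rho$, Minkowski's inequality gives

$$
(3.4)\qquad \bigl(\mathbb E\,\sigma(V)^4\bigr)^{1/4}\le4\sqrt\rho,\qquad \bigl(\mathbb E\,\beta(V)^2\bigr)^{1/2}\le544\rho .
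$$

Now $x^*=\mathbb EV=\mathbb E\,e(V)+\sum_{i<I}\mathbb E\,d_i(V)$. Apply Lemma 2.3 to each term, with the sample sizes in (3.2). By (3.3) and (3.4), some $q\in Q(a,j)$ satisfies

$$
\|x^*-q\|\le\frac{544\rho}{\sqrt{k/j}}+\sum_{i\ge0}\frac{8\cdot2^{-i}\sqrt\rho}{\sqrt{k/2^i}}\le572\sqrt{\rho/k}.
$$

The lemma follows from $\rho\le2r^*$ and $2\cdot572^2<C_0$. □

**Theorem 3.3** *In every dimension, the algorithm returns a point $x\in K$ with $w(x)\le(1+\varepsilon)w^*$ in time $m^{O(1/\varepsilon)}\mathrm{poly}(L)$, where the implied constants are absolute. If (A) holds, this point also solves (1.2) within the factor $1+\varepsilon$.*

*Proof.* Put $\eta=(C_0+1)/k\le\varepsilon/16$. If $r^*\le\eta$, the solution of (2.1) satisfies the hypotheses of Lemma 2.2.

Otherwise take $q$ from Lemma 3.2, and let $\tau$ be the largest multiple of $1/k$ not exceeding $r^*-C_0/k$. Then $1/k\le\tau\le1$ and $\tau\ge r^*-\eta$. For every $p\in P$,

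$$
\|x^*-p\|^2-\|x^*-q\|^2\ge r^*(r^*-C_0/k)\ge\tau^2 .
$$

Thus $x^*$ is feasible for (2.3). An optimal solution $x$ of (2.3) has $A(x)\le A(x^*)$ and $r(x)\ge r^*-\eta$, so Lemma 2.2 applies again.

The time bound follows from Lemma 3.1. A comparison of two values of $w$ involves only four square roots of rational numbers and can be made exactly in polynomial time. Finally, under (A) the optimal values of (1.1) and (1.2) agree. □

## 4 Lower bounds

### 4.1 Optimality of the exponent

Consider CNF formulas with $N$ variables in which each clause has at most three literals and each variable occurs in at most five clauses. Call such a formula *$\gamma$-unsatisfiable* if every assignment violates at least $\gamma N$ clauses. We use two known facts, valid for a sufficiently small rational constant $\gamma\in(0,1]$.

- It is NP-hard to distinguish satisfiable formulas from $\gamma$-unsatisfiable ones [12].
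- Under the Gap-ETH of Dinur and of Manurangsi and Raghavendra, there is $c_0>0$ such that they cannot be distinguished in time $O(2^{c_0N})$ (see [7, Lemma 3]).

We first express satisfiability as norm maximization over a polytope, in the spirit of [5]. We then group the constraints into blocks, as is usual in lower bounds for approximation schemes [14], and realize the blocks by an almost round set. The delicate point is to control all centers in $\mathbb R^n$, so that (A) holds.

Repeat literals so that each clause has exactly three. For $\xi\in\mathbb R^N$, give the two literals of the $l$th variable the values $\xi_l$ and $-\xi_l$. Let $G\xi\le\mathbf 1$ be the system

$$
\pm\xi_l\le1\quad(l=1,\dots,N),\qquad -(\text{sum of the three literals})\le1\quad\text{for each clause}.
$$

The matrix $G$ has at most $7N$ rows. Its absolute row sums are at most 3 and its absolute column sums are at most 17, so its operator norm is at most $\sqrt{51}<8$. Write $t_+$ for the positive part of a vector $t$, and put $\chi(\xi)=\|(G\xi-\mathbf 1)_+\|$ and $\theta=\gamma/40$.

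**Lemma 4.1**

*(i) If the formula is satisfiable, then some $\xi\in\{\pm1\}^N$ satisfies $-3\cdot\mathbf 1\le G\xi\le\mathbf 1$.*

*(ii) If it is $\gamma$-unsatisfiable and $\chi(\xi)\le\theta\sqrt N$, then $\|\xi\|^2\le(1-\theta)N$.*

*Proof.* For (i) take a satisfying assignment.

For (ii) assign truth values according to the signs of $\xi$. The entry of $G\xi$ for a violated clause is a sum of three numbers $|\xi_l|$. At most $4\chi(\xi)^2\le\gamma N/3$ entries of $G\xi$ exceed $3/2$. Hence at least $2\gamma N/3$ clauses contain a variable with $|\xi_l|\le1/2$, and there are at least $2\gamma N/15$ such variables.

The projection $\bar\xi$ of $\xi$ onto $[-1,1]^N$ therefore satisfies $\|\bar\xi\|^2\le(1-\gamma/10)N$, so $\|\bar\xi\|\le(1-2\theta)\sqrt N$. Since $\|\xi-\bar\xi\|\le\chi(\xi)$, we get $\|\xi\|\le(1-\theta)\sqrt N$. □

In this section $k$ is any integer with $1/\theta\le k\le7N$. Let $b$ be the least power of 4 with $kb\ge7N$, so that $kb\le28N$. Add zero rows to $G$ and split it into blocks $G_1,\dots,G_k$ of $b$ rows each. Let

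$$
U=\{\,u\in\mathbb Z^b\mid u\ge0,\ \|u\|^2\le4b\,\}.
$$

Every $u\in U$ has $\mathbf 1^\top u\le2b$, so $|U|\le\binom{3b}{b}\le8^b$. Moreover

$$
(4.1)\qquad \max_{u\in U}u^\top t\ge\sqrt b\,\|t_+\|\quad\text{for all }t\in\mathbb R^b .
$$

Indeed, if $t_+\ne0$, rounding down the entries of $2\sqrt b\,t_+/\|t_+\|$ gives $u\in U$ with $u^\top t\ge2\sqrt b\|t_+\|-\mathbf 1^\top t_+\ge\sqrt b\|t_+\|$.

Define

$$
\mu=\frac1{32\sqrt k},\qquad \omega=\frac{\mu^2}2=\frac1{2^{11}k},\qquad \lambda=\frac\omega{\sqrt b},\qquad g_{iu}=\frac{G_i^\top u}{32\sqrt b},\qquad t_u=\frac{\omega\,\mathbf 1^\top u}{32b}.
$$

Then $\|g_{iu}\|\le1/2$ and $0\le t_u\le\omega/16$. Choose positive multiples $h_{iu}$ of $\omega^2/4$, with $h_{i0}=1$, such that

$$
(4.2)\qquad 1+2t_u\le\|g_{iu}\|^2+h_{iu}^2\le1+2t_u+\omega^2 .
$$

Our instance is the rational set

$$
P=\{(g_{iu},\pm h_{iu})\mid 1\le i\le k,\ u\in U\}\cup\{(0,\pm(1+\omega))\}\subset\mathbb R^{N+1}.
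$$

It has at most $2k8^b+2$ points. Their norms lie in $[1,1+\omega]$, and $w(0)=\omega$.

The rows $\pm\xi_l$ of the system give $\|(Gx)_+\|\ge\|x\|$. Applying (4.1) to the block with the largest positive part, we find

$$
(4.3)\qquad \max_{i,u}g_{iu}^\top x\ge\mu\|x\|\quad\text{for all }x\in\mathbb R^N .
$$

Hence $K$ contains every $(x,0)$ with $\|x\|\le\mu$. It also contains $(0,\pm1)$, so it contains the ball of radius $\mu/2$ about the origin.

Let

$$
\nu(x)=\max_{i,u}\Bigl\{g_{iu}^\top x-\tfrac12\bigl(\|g_{iu}\|^2+h_{iu}^2-1\bigr)\Bigr\}.
$$

The choice $u=0$ shows that $\nu\ge0$. Note that $g_{iu}^\top(\lambda\xi)-t_u=\frac{\omega}{32b}u^\top(G_i\xi-\mathbf 1)$. From (4.1)–(4.3) we obtain

$$
(4.4)\qquad \nu(x)\ge\mu\|x\|-\frac\omega2,\qquad \nu(\lambda\xi)\ge\frac{\omega\,\chi(\xi)}{32\sqrt{kb}}-\frac{\omega^2}2 .
$$

**Lemma 4.2** *If $c=(x,\zeta)\in\mathbb R^{N+1}$ and $w(c)\le\omega$, then*

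$$
c\in K,\qquad \nu(x)+|\zeta|\le\omega^2/4,\qquad w(c)\ge\omega\bigl(1-\|c\|^2/2\bigr).
$$

*In particular, $P$ satisfies (A).*

*Proof.* The points $(0,\pm(1+\omega))$ give $R(c)^2\ge\|c\|^2+(1+\omega)^2+2|\zeta|$. The other points give $r(c)^2\le\|c\|^2+1-2\nu(x)$. Hence $r(c)\le1+\psi$, where $\psi=\min\{\|c\|,\|c\|^2/2\}$. Since $A=w(2r+w)$,

$$
(4.5)\qquad \omega(2+\omega)+2\nu(x)+2|\zeta|\le A(c)\le w(c)\,(2+\omega+2\psi).
$$

It follows that $\nu(x)+|\zeta|\le\omega\psi$. Together with (4.4) this gives

$$
\mu\|c\|\le\mu\|x\|+|\zeta|\le\omega\|c\|+\omega/2 .
$$

As $\omega\le\mu/2$, we obtain $\|c\|\le\omega/\mu=\mu/2$. Therefore $c\in K$ and $\psi\le\omega/4$, which proves the first two assertions. The third follows from (4.5) and $2\psi\le\|c\|^2$.

Finally, the set $\{c\mid w(c)\le\omega\}$ is nonempty, closed and contained in $K$. This implies (A). □

**Lemma 4.3** *Let $\kappa=2^{-29}\theta$, $T=\lambda^2N$ and $W=\omega(1-T/2+\theta T/8)$.*

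*(i) If the formula is satisfiable, then $w^*\le W$.*

*(ii) If it is $\gamma$-unsatisfiable, then $w^*>(1+\kappa/k)W$.*

*Proof.* We have $T=\omega N/(2^{11}kb)$, so $2^{-16}\omega\le T\le\omega$. Also $\omega\le\theta/128$ and $W<\omega$.

(i) Take $\xi$ from Lemma 4.1(i) and let $c=(\lambda\xi,0)$. Then $\|c\|^2=T$ and $-3t_u\le g_{iu}^\top(\lambda\xi)\le t_u$. By (4.2), every $p\in P$ satisfies $1+T\le\|p-c\|^2\le(1+\omega)^2+T$. Hence

$$
w(c)\le\int_1^{1+\omega}\frac{t\,dt}{\sqrt{t^2+T}}\le\omega\Bigl(1+\frac T{(1+\omega)^2}\Bigr)^{-1/2}\le\omega\Bigl(1-\frac T2+\omega T+T^2\Bigr)\le W .
$$

By Lemma 4.2, $c\in K$.

(ii) Write an optimal center as $c=(\lambda\xi,\zeta)$. Since $w(c)\le w(0)=\omega$, Lemma 4.2 and (4.4) give

$$
\chi(\xi)\le24\,\omega\sqrt{kb}\le128\,\omega\sqrt N\le\theta\sqrt N,\qquad \zeta^2\le\omega^4/16\le\omega T .
$$

By Lemma 4.1(ii), $\|c\|^2\le(1-\theta+\omega)T$. Lemma 4.2 now yields

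$$
w^*\ge\omega\Bigl(1-\frac T2+\frac{(\theta-\omega)T}2\Bigr)>W+\frac{\omega\theta T}4\ge\Bigl(1+\frac{\theta T}4\Bigr)W .
$$

Finally, $\theta T/4\ge2^{-18}\theta\omega=\kappa/k$. □

**Theorem 4.4** *The following statements hold for (1.1), even when the input is restricted to sets satisfying (A).*

*(i) Under Gap-ETH there are $c_1,\varepsilon_0>0$ such that, for each fixed $\varepsilon\in(0,\varepsilon_0)$, no algorithm attains the factor $1+\varepsilon$ in time $O(L^{c_1/\varepsilon})$. In particular, no approximation scheme runs in time $f(\varepsilon)\,m^{o(1/\varepsilon)}\mathrm{poly}(L)$, whatever the function $f$.*

*(ii) The problem is strongly NP-hard. Unless P = NP, no approximation scheme runs in time polynomial in $L$ and $1/\varepsilon$.*

*Proof.* By Lemma 4.3, an approximation within the factor $1+\kappa/k$ distinguishes the two kinds of formulas. By Lemma 4.2, the instances satisfy (A).

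(i) Let $k=\lfloor\kappa/\varepsilon\rfloor$. For small $\varepsilon_0$ we have $k\ge\kappa/(2\varepsilon)\ge1/\theta$, and $k\le7N$ for all large $N$. The instance has length $L\le2^{84N/k}\mathrm{poly}(N)$ and is constructed in time $2^{O(N/k)}\mathrm{poly}(N)$. For fixed $\varepsilon$,

$$
L^{c_1/\varepsilon}\le2^{168c_1N/\kappa}\,\mathrm{poly}(N).
$$

If $c_1$ and $\varepsilon_0$ are small enough, the total time is $O(2^{c_0N})$, contrary to Gap-ETH.

(ii) Let $k=7N$, so that $b=1$. The instance has $O(N)$ points, all numerators and denominators are bounded by a polynomial in $N$, and the gap is $1+\kappa/(7N)$. □

### 4.2 The free problem

The *width* $\mathrm{wid}(S)$ of a finite set $S$ is the least distance between two parallel hyperplanes enclosing it. Brieden [6] proved that, when the dimension is part of the input, the width cannot be approximated within any constant factor in polynomial time unless P = NP. It is well known that slabs are limits of shells, and the following simple reduction transfers his theorem to (1.2).

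**Proposition 4.5** *Let $S\subset\mathbb R^d$ be a finite set of diameter at most 1 with $0\in S$, and let $P=S\times\{-3,0,3\}$. Then the value of (1.2) is $\mathrm{wid}(S)$. Consequently, unless P = NP, (1.2) has no polynomial-time approximation within any constant factor.*

*Proof.* For a unit vector $v\in\mathbb R^d$, the number $w(tv,0)$ tends to the width of $S$ in direction $v$ as $t\to\infty$. So the infimum is at most $\mathrm{wid}(S)$.

Conversely, let $c=(x,\zeta)$. The values $\|s-x\|^2$ for $s\in S$ spread over an interval of length at least $2\,\mathrm{wid}(S)\|x\|-1$. The values $(t-\zeta)^2$ for $t\in\{-3,0,3\}$ spread over an interval of length at least $9+6|\zeta|$. The sum of the two lengths is $A(c)$. Since $\mathrm{wid}(S)\le1$,

$$
w(c)=\frac{A(c)}{R(c)+r(c)}\ge\frac{2\,\mathrm{wid}(S)\|x\|+6|\zeta|+8}{2\|x\|+2|\zeta|+8}\ge\mathrm{wid}(S).
$$

Any instance of the width problem can be translated and scaled to meet the hypotheses. □

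## 5 Conclusions

The convex hull constraint in the formulation of [10] changes the complexity of the out-of-roundness problem. Without it, no constant factor is attainable in polynomial time unless P = NP. With it, one linear program gives the factor $(\sqrt6+\sqrt2)/2$, and time $m^{O(1/\varepsilon)}\mathrm{poly}(L)$ suffices for the factor $1+\varepsilon$ in every dimension. Under Gap-ETH the order of this exponent is best possible, also under Assumption (A).

The constants in our scheme are very large, and we do not propose it as a practical method. It would be of interest to see whether the refining operation of Section 2.3 can be used within a branch-and-bound algorithm.
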